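# On the Ranked Dirichlet Jumps as Order Statistics of Independent Variables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The jumps of a Dirichlet process add up to one and are therefore dependent. We show that the dependence cannot be seen in the distributions of the ranked jumps taken one at a time. For each strength parameter $a>0$ there are independent variables $\zeta_1,\zeta_2,\ldots$ such that, for every $i$, their $i$th biggest is distributed as the $i$th biggest jump. Their laws are unique when they are stochastically ordered. The variable $\zeta_k$ lies below $1/k$ and is positive with probability $a/(a+k-1)$, the chance that the $k$th observation from the process is a new value. For fixed $a$ and growing $k$, the law of $k\zeta_k$ given $\zeta_k>0$ tends to an explicit limit which is free of $a$ and has support $[1/e,1]$. The mass at any fixed distance below $1/e$ is exponentially small, and the transition at $1/e$ is described by the phase of the Airy functions.

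KEY WORDS: *Airy functions, Dirichlet process, frequency spectrum, jump sizes, Lambert function, order statistics, Poisson-Dirichlet distribution, real zeros.*

## 1. Introduction and summary

A Dirichlet process with parameter $aP_0$ (Ferguson, 1973), where $P_0$ has no atoms, is a discrete random probability. Its ranked jumps $\beta_{(1)}>\beta_{(2)}>\cdots$ have the Poisson-Dirichlet distribution of Kingman (1975). The law of each $\beta_{(i)}$ is known, in the form of an alternating sum of multiple integrals; see Watterson (1976), Griffiths (1988) and Billingsley (1999, Section 4). Hjort and Ongaro (2003) reach these laws through the number $N_y$ of jumps exceeding $y$. They obtain its factorial moments from the multivariate frequency spectrum, and use that $\beta_{(i)}>y$ precisely when $N_y\ge i$.

Their treatment suggests a question which does not seem to have been raised. Are there *independent* variables $\zeta_1,\zeta_2,\ldots$ whose $i$th biggest has the law of $\beta_{(i)}$, for each $i$ separately? If so, what do they look like? Joint laws cannot be matched, since independent variables with a constant sum are degenerate.

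We prove that such variables exist for every $a>0$. They are tied to the sampling scheme of the process, through the identity
$$\Pr\{\zeta_k>0\}=\frac{a}{a+k-1}.$$
For fixed $a$ and small $y$, the probability $\Pr\{\zeta_k>y\}$ has three kinds of behaviour.

- For $ky\le 1/e-\varepsilon$ it equals $a/(a+k-1)$, up to an error exponentially small in $1/y$.
- It departs from that value in a window of width $y^{-1/3}$ around $k=1/(ey)$, following an Airy law.
- For $ky\to\kappa\in(1/e,1)$ it is asymptotically an explicit fraction of that value. The fraction depends on $\kappa$ only.

The nearest earlier facts concern other counts. The number of distinct values in a sample of size $n$ from the process is a sum of independent indicators with probabilities $a/(a+k-1)$, $k\le n$ (see Pitman, 2006, Chapter 3). Bernoulli decompositions also hold for the number of empty cells in random allocations (Vatutin and Mikhailov, 1982) and for counts of determinantal processes with Hermitian kernels (Hough, Krishnapur, Peres and Virág, 2006). Pitman (1997) surveys their uses. Our question is modelled on Kostlan's (1992) theorem that the moduli of the eigenvalues of a complex Gaussian matrix are distributed as a set of independent variables. Delay equations and Laplace transforms like those of Section 2 are standard for Poisson-Dirichlet laws; see Handa (2009). We know of no earlier study of the zeros of the generating function of $N_y$, which is what the question requires.

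Section 2 collects two formulae for this generating function. The representation is proved in Section 3, where we also draw some consequences for the individual jumps. Section 4 treats the frozen range and the Airy window, and Section 5 the limit law of $\zeta_k$. The concluding remarks show that the result fails for counts in some bounded intervals and for the two-parameter extension of the process.

## 2. The generating function of the jump counts

Throughout, $a>0$ is fixed, $\gamma$ is Euler's constant, $\psi=\Gamma'/\Gamma$, and $E_1(q)=\int_q^\infty x^{-1}e^{-x}\,\mathrm dx$.

*2.1. The frequency spectrum.* By Hjort and Ongaro (2003, Proposition 5.1 and Section 6.1), the $k$th factorial moment of $N_y$ is the integral of
$$t_k(x_1,\ldots,x_k)=a^k\frac{(1-x_1-\cdots-x_k)^{a-1}}{x_1\cdots x_k}$$
over the set where all $x_i>y$ and $\sum x_i<1$. In particular
$$m(y)=\mathrm EN_y=\int_y^1 t_1(x)\,\mathrm dx=a\{\log(1/y)-\gamma-\psi(a)\}+o(1)\quad\text{as }y\to0.\tag{2.1}$$
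It is convenient to work with $s=1/y$, and to put
$$Q(s,w)=\mathrm E(1+w)^{N_{1/s}}=1+\sum_{1\le k<s}\frac{w^k}{k!}\int_{x_i>1/s,\ \sum x_i<1}t_k(x_1,\ldots,x_k)\,\mathrm dx_1\cdots\mathrm dx_k.\tag{2.2}$$
This is a polynomial in $w$ of degree $\lceil s\rceil-1$. We set $Q(s,w)=1$ for all real $s\le1$.

*2.2. A delay equation and a Laplace transform.* Let $b(t)=a(t-1)^{a-1}t^{-a}$ for $t>1$, and $b(t)=0$ otherwise.

LEMMA 2.1. *For complex $w$ and real $r\le r'$,*
$$Q(r',w)=Q(r,w)+w\int_r^{r'}b(t)Q(t-1,w)\,\mathrm dt.\tag{2.3}$$
*For $\operatorname{Re}q>0$,*
$$\int_0^\infty e^{-qs}s^{a-1}Q(s,w)\,\mathrm ds=\Gamma(a)\,q^{-a}\exp\{awE_1(q)\}.\tag{2.4}$$

PROOF. In the $k$th integral of (2.2), let $x$ be the smallest coordinate, and divide the other coordinates by $1-x$. The coefficient of $w^k$ becomes the integral, over $1/s<x<1$, of $t_1(x)$ times the coefficient of $w^{k-1}$ in $Q(1/x-1,w)$. The substitution $x=1/t$ gives (2.3).

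Putting instead $x_i=v_i/s$, we find
$$s^{a-1}Q(s,w)=\sum_{k\ge0}\frac{(aw)^k}{k!}\int_{v_i>1,\ \sum v_i<s}(s-v_1-\cdots-v_k)^{a-1}\,\frac{\mathrm dv_1\cdots\mathrm dv_k}{v_1\cdots v_k}.\tag{2.5}$$
The $k$th integral is the convolution of $s^{a-1}$ with $k$ copies of $v^{-1}I\{v>1\}$. Taking transforms term by term gives (2.4). The interchange is justified by the same computation with $|w|$ and $\operatorname{Re}q$. ■

## 3. The representation by independent variables

*3.1. Real and monotone zeros.* The next proof is a continuous relative of the inductions used by Heilmann and Lieb (1972) for matchings and by Chudnovsky and Seymour (2007) for claw-free graphs. Section 6.1 explains the connection.

PROPOSITION 3.1. *For each $s>0$ there are numbers $1>p_1(s)\ge p_2(s)\ge\cdots\ge0$, with $p_k(s)>0$ exactly when $k<s$, such that*
$$Q(s,w)=\prod_{k\ge1}\{1+wp_k(s)\}.\tag{3.1}$$
*Each $p_k$ is continuous and nondecreasing, and $p_{k+1}(s+1)\le p_k(s)$.*

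PROOF. Fix $w$ with argument $\omega\in(0,\pi)$, and write $Q(s)=Q(s,w)$. Let $\mathcal K$ be the closed convex cone of complex numbers with argument in $[0,\omega]$. A pair $(r,r')$ with $r\le r'\le r+1$ is called good if $Q(r)\ne0$ and $Q(r')/Q(r)\in1+\mathcal K$. In that case $Q(r')\neq0$ too, and the ratio has argument in $[0,\omega]$.

Suppose that $(t-1,r)$ is good for every $t\in[r,r']$. Then $Q(r)\ne 0$ and $wQ(t-1)/Q(r)\in\mathcal K$ for these $t$. Dividing (2.3) by $Q(r)$ shows that $(r,r')$ is good.

All pairs with $r'\le1$ are good. Assume that all pairs with $r'\le n$ are good. The step just described shows first that all pairs with $r\le n$ are good. A second application shows that all pairs with $r'\le n+1$ are good, since these only call on pairs $(t-1,r)$ with $t-1\le n$. By induction every pair is good.

Thus $Q(s,\cdot)$ has no zero in the upper half-plane. Its coefficients are real, so all its zeros are real. It is positive for $w>-1$. It is also positive at $w=-1$, since the stick-breaking construction gives $\Pr\{N_y=0\}>0$. This proves (3.1). Continuity of the $p_k$ follows from that of the coefficients.

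For $\operatorname{Im}w>0$ put $A(s,w)=\sum_k\arg\{1+wp_k(s)\}$, using principal values. If $r\le r'\le r+1$, then $A(r',w)-A(r,w)$ belongs to $[0,\pi]+2\pi\mathbb Z$. This difference is continuous in $w$ and tends to zero as $w\to0$, so it belongs to $[0,\pi]$. Now let $w\to-1/\ell$, where $\ell>0$ differs from all the $p_k(r)$ and $p_k(r')$. We obtain
$$0\le\#\{k:p_k(r')>\ell\}-\#\{k:p_k(r)>\ell\}\le1.$$
This says that $p_k(r)\le p_k(r')$ and $p_{k+1}(r')\le p_k(r)$. ■

PROPOSITION 3.2. *For each $k$, $p_k(s)$ increases to $a/(a+k-1)$ as $s\to\infty$.*

PROOF. Denote the limit by $p_k^*$, and take $w>0$. As $q\downarrow0$, the right side of (2.4) is asymptotic to $\Gamma(a)e^{-\gamma aw}q^{-a-aw}$. The function $Q(s,w)$ is nondecreasing in $s$. We apply Karamata's Tauberian theorem and then, in the variable $s^a$, the monotone density theorem (Bingham, Goldie and Teugels, 1987, Theorems 1.7.1 and 1.7.2). This gives
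$$Q(s,w)\sim\frac{\Gamma(a)e^{-\gamma aw}}{\Gamma(a+aw)}\,s^{aw}.$$
Since $\sum_kp_k(s)=m(1/s)$, formula (2.1) and Weierstrass's product yield
$$\prod_k\{1+wp_k(s)\}e^{-wp_k(s)}\to\frac{\Gamma(a)e^{aw\psi(a)}}{\Gamma(a+aw)}=\prod_{j\ge0}\Big(1+\frac{aw}{a+j}\Big)e^{-aw/(a+j)}.$$
Each factor on the left is decreasing in $p_k(s)$. The left side therefore also tends to $\prod_k(1+wp_k^*)e^{-wp_k^*}$. The limit is positive, so $\sum(p_k^*)^2<\infty$, and this last product is an entire function of $w$. The two entire products agree for $w>0$. They have consequently the same zeros, with multiplicities. ■

*3.2. The representation.* We can now answer the first half of our question.

THEOREM 3.1. *Let $a>0$. There are independent nonnegative variables $\zeta_1,\zeta_2,\ldots$, stochastically decreasing in their index, such that for each $i$ the $i$th biggest of them has the distribution of $\beta_{(i)}$. These requirements determine their laws, which are given by*
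$$\Pr\{\zeta_k>y\}=p_k(1/y)\quad\text{for }y>0.\tag{3.2}$$
*Moreover $\zeta_k<1/k$ a.s., the law of $\zeta_k$ has no atom on $(0,\infty)$, and $\Pr\{\zeta_k>0\}=a/(a+k-1)$.*

PROOF. By Propositions 3.1 and 3.2, the right side of (3.2) is continuous and nonincreasing in $y$. It vanishes for $y\ge1/k$ and tends to $a/(a+k-1)$ as $y\downarrow0$. It therefore defines a law on $[0,1/k)$ with the stated properties. Take the $\zeta_k$ independent with these laws. By (3.1), $\#\{k:\zeta_k>y\}$ is distributed as $N_y$. The $i$th biggest member of a sequence exceeds $y$ exactly when at least $i$ members do, and existence follows.

Conversely, let the independent variables $\eta_k$ meet the requirements. Then $\#\{k:\eta_k>y\}$ is distributed as $N_y$, so that $\prod_k(1+w\Pr\{\eta_k>y\})=Q(1/y,w)$. The zeros determine the probabilities, and stochastic monotonicity determines their order. ■

*3.3. Illustrations.* Inequalities for sums of independent indicators now apply to the jumps. Let $d_i$ be the density of $\beta_{(i)}$, and $\Phi$ the standard normal distribution function.

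COROLLARY 3.1. *The following hold for all $a>0$ and $i\ge1$.*

*(i) For $0<y<1$ the polynomial $\sum_jd_j(y)z^{j-1}$ has only real zeros. The ratio $d_{i+1}(y)/d_i(y)$ is nonincreasing on $(0,1/i)$.*

*(ii) If $y_i$ solves $m(y_i)=i$, with $y_0=1$, then the median of $\beta_{(i)}$ lies in $[y_i,y_{i-1}]$.*

*(iii) For $0<y<1$ the variance $v(y)$ of $N_y$ lies between $m(y)-a^2\psi'(a)$ and $m(y)$, and*
$$\Big|\Pr\{\beta_{(i)}\le y\}-\Phi\Big(\frac{i-1-m(y)}{\sqrt{v(y)}}\Big)\Big|\le\frac{0.7915}{\sqrt{v(y)}}.$$

PROOF. We have $\sum_j\Pr\{\beta_{(j)}>y\}z^{j-1}=\{Q(1/y,z-1)-1\}/(z-1)$. Differentiating with the help of (2.3) gives
$$\sum_jd_j(y)z^{j-1}=t_1(y)\,Q(1/y-1,z-1),$$
which has only real zeros. It follows that $d_{i+1}/d_i=e_i/e_{i-1}$, where the $e_j$ are the elementary symmetric functions of the odds $p_k/(1-p_k)$ at $s=1/y-1$. By Newton's inequalities this ratio is nondecreasing in each of the odds. The odds are nonincreasing in $y$, which proves (i).

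A sum of independent indicators whose mean is an integer has that integer as a median (Jogdeo and Samuels, 1968). Hence $\Pr\{N_{y_i}\ge i\}\ge\frac12\ge\Pr\{N_{y_{i-1}}\ge i\}$, which gives (ii).

For (iii), note that $m-v=\sum p_k^2\le\sum_{j\ge0}a^2/(a+j)^2=a^2\psi'(a)$. The displayed bound is the Berry–Esseen inequality for sums of independent indicators (Tang and Tang, 2019, Theorem 3.5), applied to $\Pr\{N_y\le i-1\}$. ■

## 4. The transition at $k=1/(ey)$

For $k<s$ write $\lambda_k(s)=a/p_k(s)$. These are the zeros of $\lambda\mapsto Q(s,-\lambda/a)$, in increasing order. By Proposition 3.2,
$$\Delta_k(s)=\lambda_k(s)-(a+k-1)\ge0.\tag{4.1}$$
In terms of the variables of Theorem 3.1,
$$\Pr\{\zeta_k\le1/s\mid\zeta_k>0\}=\Delta_k(s)/\lambda_k(s).$$

Let $\varphi(\tau)$ be the continuous argument of $\mathrm{Bi}(\tau)+i\,\mathrm{Ai}(\tau)$ which vanishes at $+\infty$. The Wronskian of the Airy functions is $1/\pi$, so
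$$\varphi(\tau)=\frac1\pi\int_\tau^\infty\frac{\mathrm dt}{\mathrm{Ai}(t)^2+\mathrm{Bi}(t)^2},\qquad\varphi(0)=\frac\pi6 .$$

THEOREM 4.1. *Fix $a>0$. For $1\le k<s$ put $\tau=(2/s)^{1/3}(s-ek)$.*

*(i) There are positive constants $M,c,C$, depending only on $a$, such that*
$$0\le\Delta_k(s)\le C\exp(-c\tau^{3/2})\quad\text{whenever }\tau\ge M.$$

*(ii) If $s\to\infty$ and $k$ varies so that $\tau\to\tau_0\in\mathbb R$, then $\Delta_k(s)\to\varphi(\tau_0)/\pi$.*

The proof occupies Sections 4.1–4.3. It rests on an integral with two coalescing saddle points, the situation of Chester, Friedman and Ursell (1957). Below, $c$ and $C$ may change from line to line.

*4.1. An integral formula.* For $\operatorname{Re}x>0$ let $\mathrm{Ei}(x)=\gamma+\log x+\sum_{n\ge1}x^n/(n\,n!)$. The function $E_1$ extends analytically to the plane cut along the negative axis, and
$$-E_1(-x)=\mathrm{Ei}(x)-i\pi\quad\text{for }\operatorname{Re}x>0,\ \operatorname{Im}x>0.\tag{4.2}$$
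Integration along a horizontal line gives
$$|E_1(q)|\le e/|\operatorname{Im}q|\quad\text{for }\operatorname{Re}q\ge-1.\tag{4.3}$$
For $s>1$, $\operatorname{Re}\lambda\ge a$ and $|\operatorname{Im}\lambda|\le1$, define
$$h(x)=x^{-a}\exp[-s(x-1)+\lambda\{\mathrm{Ei}(x)-\mathrm{Ei}(1)\}],$$
$$R=\int_0^1h(x)\,\mathrm dx,\qquad I=\int_1^{1+i\infty}h(x)\,\mathrm dx.$$

LEMMA 4.1. *The improper integral $I$ converges, and $R+I$ is analytic in $\lambda$. Its tail satisfies*
$$\Big|\int_{1+i\pi}^{1+i\infty}h(x)\,\mathrm dx\Big|\le C(1+|\lambda|)e^{-\operatorname{Re}\lambda}.\tag{4.4}$$
*For real $\lambda\ge a$,*
$$\pi s^{a-1}Q(s,-\lambda/a)=\Gamma(a)\,e^{-s+\lambda\mathrm{Ei}(1)}\operatorname{Im}\{e^{-i\pi(\lambda-a)}(R+I)\}.\tag{4.5}$$

PROOF. Let $x=1+it$ with $t\ge\pi$. By (4.2) and (4.3),
$$h(x)=e^{\lambda\{i\pi-\mathrm{Ei}(1)\}}(1+it)^{-a}e^{-ist}\{1+\rho(t)\},\qquad|\rho(t)|\le|\lambda|(e/t)e^{|\lambda|e/\pi}.$$
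The integral of $(1+it)^{-a}e^{-ist}$ converges and is bounded for $s\ge1$, by partial integration. The term containing $\rho$ is absolutely integrable. The convergence is locally uniform in $\lambda$, which gives analyticity. Since $\mathrm{Ei}(1)-e/\pi>1.89-0.87>1$, we obtain (4.4).

The function $s^{a-1}Q(s,w)$ is continuous and locally of bounded variation on $(0,\infty)$. So (2.4) can be inverted along $\operatorname{Re}q=1$, as a symmetric limit:
$$\frac{s^{a-1}Q(s,-\lambda/a)}{\Gamma(a)}=\frac1{2\pi i}\int e^{qs}q^{-a}e^{-\lambda E_1(q)}\,\mathrm dq.$$
Move the path so that it runs from $-1-i\infty$ to $-1$, along the lower side of the cut to $0$, back along the upper side, and on to $-1+i\infty$. The connecting segments at height $\pm H$ contribute $O(H^{-a})$, by (4.3). Near the origin the integrand is $O(|q|^{\lambda-a})$.

On the lower half of the new path put $q=-x$. By (4.2), this half contributes $e^{-s+\lambda\mathrm{Ei}(1)}e^{-i\pi(\lambda-a)}(R+I)$. The upper half contributes minus the complex conjugate, and (4.5) follows. ■

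To estimate $R$ and $I$, write
$$h(x)=x^{-a}\exp\{e\lambda\chi(x)-(s-e\lambda)(x-1)\},\qquad\chi(x)=\int_1^x\Big(\frac{e^{v-1}}v-1\Big)\mathrm dv.\tag{4.6}$$
Near $x=1$ we have $\chi'(x)=\frac12(x-1)^2+O(|x-1|^3)$. On the real segment, $\chi'(1-u)\ge u^2/2$. Hence, for some $C_1\ge2$,
$$\chi(1-u)\le-u^3/6\quad(0<u<1),\qquad\chi(1-u)\ge-C_1u^3\quad(0<u\le\tfrac12).\tag{4.7}$$

In the integral $I$, we replace the segment from $1$ to $1+i\pi$ by the polygon $\mathcal C$ with vertices $1$, $1+\sigma/\sqrt3+i\sigma$, $1+i\sigma$ and $1+i\pi$. For a small fixed $\sigma>0$,
$$\operatorname{Re}x\ge1\quad\text{and}\quad\operatorname{Re}\chi(x)\le-c|x-1|^3\qquad\text{on }\mathcal C.\tag{4.8}$$
On the first edge this holds because $(x-1)^3=-|x-1|^3$. On the last edge it holds because
$$\frac{\mathrm d}{\mathrm dt}\operatorname{Re}\chi(1+it)=-\frac{\sin t-t\cos t}{1+t^2}<0\quad\text{for }0<t\le\pi.$$
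On the middle edge $\operatorname{Re}\chi'\le-\sigma^2/3+O(\sigma^3)<0$, so there $\operatorname{Re}\chi\le\operatorname{Re}\chi(1+i\sigma)<0$.

*4.2. The frozen range.* Write $\tau_\lambda=(2/s)^{1/3}(s-e\operatorname{Re}\lambda)$.

PROOF OF THEOREM 4.1(i). Let $\lambda\ge a$ be real with $\tau_\lambda\ge1$, and put $D=s-e\lambda\in(0,s)$. From (4.4), (4.6) and (4.8) we get $|I|\le C\lambda^{-1/3}$.

Let $u_0=\{D/(2C_1s)\}^{1/2}$, which is at most $\frac12$. By (4.6) and (4.7),
$$R\ge\int_{u_0/2}^{u_0}\exp(Du-C_1su^3)\,\mathrm du\ge\tfrac12u_0\exp(Du_0/4)\ge c\,s^{-1/3}\exp(c\tau_\lambda^{3/2}).$$
Thus $|I|/R\le C(s/\lambda)^{1/3}\exp(-c\tau_\lambda^{3/2})$. If $\lambda\ge s/(2e)$, the factor $(s/\lambda)^{1/3}$ is bounded. Otherwise $\tau_\lambda^{3/2}\ge s/2$, and the factor is absorbed by decreasing $c$. In both cases
$$|I|\le CR\exp(-c\tau_\lambda^{3/2}).$$

Now let $\tau\ge M$. For $M$ large, every $\lambda\in[a,a+k]$ has $\tau_\lambda\ge\tau/2\ge1$. On this interval, therefore, $|I|\le\varepsilon R$, where $\varepsilon=C\exp\{-c(\tau/2)^{3/2}\}$. Increasing $M$, we may assume $\varepsilon\le\frac12$.

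Take $\lambda=a+j+\eta$, with $j\in\{0,\ldots,k-1\}$ and $\varepsilon\le\eta\le\frac12$. Since $\sin\pi\eta\ge2\eta>\varepsilon$, formula (4.5) shows that $Q(s,-\lambda/a)$ has sign $(-1)^{j+1}$. The signs at the points
$$0,\quad a+\varepsilon,\quad a+1+\varepsilon,\quad\ldots,\quad a+k-1+\varepsilon$$
thus alternate. At least $k$ zeros lie below the last of these points, and so $\Delta_k(s)\le\varepsilon$. ■

Together with (4.1) for the index $k+1$, the proof also gives the following count:
$$\text{if }\tau\ge M,\text{ exactly }k\text{ zeros, with multiplicity, lie below }a+k-\tfrac12.\tag{4.9}$$

*4.3. The critical window.* Here $R$ and $I$ are of the same order.

PROOF OF THEOREM 4.1(ii). Fix a large $B$, and consider complex $\lambda$ with $|\operatorname{Im}\lambda|\le1$ and $|\tau_\lambda|\le B+1$. Substitute $x=1+(2/s)^{1/3}v$ on $(0,1)$ and on $\mathcal C$. For bounded $v$, formula (4.6) gives
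$$h(x)=\exp(v^3/3-\tau_\lambda v)+o(1),$$
uniformly in $\lambda$.

The function $x^{-a}e^{ea\chi(x)}$ is bounded on $(0,1)$, and $\operatorname{Im}\mathrm{Ei}(x)$ is bounded on $\mathcal C$. With (4.7) and (4.8), this gives the bound $|h|\le C\exp(-c|v|^3+C|v|)$ on both paths, where $C$ may now depend on $B$. The tail (4.4) is exponentially small in $s$. By dominated convergence, uniformly in $\lambda$,
$$J(\lambda):=(s/2)^{1/3}(R+I)=\int_{-\infty}^{\infty e^{i\pi/3}}e^{v^3/3-\tau_\lambda v}\,\mathrm dv+o(1)=\pi\{\mathrm{Bi}(\tau_\lambda)+i\,\mathrm{Ai}(\tau_\lambda)\}+o(1).$$
The last step uses the standard contour integrals for the Airy functions (Olver et al., 2010, Section 9.5).

Let $\mathcal I$ be the interval of real $\lambda$ with $|\tau_\lambda|\le B$. On a unit disc centred in $\mathcal I$, the quantity $\tau_\lambda$ varies by $o(1)$. Cauchy's estimate therefore gives $J'=o(1)$ on $\mathcal I$. Also $|J|$ is bounded away from zero, since $\mathrm{Ai}$ and $\mathrm{Bi}$ have no common zero. So $J$ has a smooth argument $\varphi_s$ on $\mathcal I$ with
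$$\varphi_s(\lambda)=\varphi(\tau_\lambda)+o(1),\qquad\varphi_s'(\lambda)=o(1).$$

Put $\vartheta(\lambda)=\lambda-a-\varphi_s(\lambda)/\pi$, so that $\vartheta'=1+o(1)$. By (4.5), $Q(s,-\lambda/a)$ is a positive smooth multiple of $-\sin\pi\vartheta(\lambda)$. For large $s$, its zeros in $\mathcal I$ are therefore simple, and they are exactly the points where $\vartheta$ is an integer.

It remains to number these zeros. Choose $M'>\max(M,|\tau_0|)$ and $B>M'$. Let $j$ be the largest integer with $(2/s)^{1/3}(s-ej)\ge M'$. For large $s$ we have $j<k$, and the point $\lambda^-=a+j-\frac12$ lies in $\mathcal I$. By (4.9), exactly $j$ zeros lie below $\lambda^-$. Since $0<\varphi(M')<\pi/6$, we have $j-1<\vartheta(\lambda^-)<j$.

The following zeros $\lambda_{j+1},\lambda_{j+2},\ldots$ thus correspond to $\vartheta=j,j+1,\ldots$, as long as they remain in $\mathcal I$. As $\vartheta(\lambda)=\lambda+O(1)$, the value $k-1$ is attained inside $\mathcal I$, at a point $k+O(1)$. That point is $\lambda_k(s)$. Hence $\tau_{\lambda_k}\to\tau_0$, and
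$$\Delta_k(s)=\varphi_s(\lambda_k)/\pi\to\varphi(\tau_0)/\pi.\qquad■$$

*4.4. Back to the number of distinct values.* Let $K_n$ be the number of distinct values in a sample of size $n$ from the process.

COROLLARY 4.1. *Fix $a>0$, and let $s=1/y\to\infty$ and $n=\lfloor s/e-\sqrt s\rfloor$. There is a nonnegative integer variable $L_y$, independent of $K_n$, such that the total variation distance between $N_y$ and $K_n+L_y$ is at most $C\exp(-cs^{1/4})$. It converges in distribution to a Poisson variable with mean $a(1-\gamma)$.*

PROOF. Let $L_y=\sum_{k>n}I\{\zeta_k>y\}$. The sum $\sum_{k\le n}I\{\zeta_k>0\}$ is independent of $L_y$ and has the law of $K_n$. The distance is therefore at most
$$\sum_{k\le n}\Pr\{0<\zeta_k\le y\}\le\sum_{k\le n}\frac{a\,\Delta_k(s)}{(a+k-1)^2}.$$
All these $k$ have $\tau\ge s^{1/6}$, so Theorem 4.1(i) gives the bound.

The indicators in $L_y$ are independent, with probabilities at most $a/(a+n)\to0$. By (2.1),
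$$\mathrm EL_y=m(y)-a\{\psi(a+n)-\psi(a)\}+o(1)\to a(1-\gamma).$$
The Poisson limit follows. ■

## 5. The limit distribution of the independent variables

We now turn to the whole range $0<k/s<1$. Let $\Theta$ be uniform on $(0,\pi)$, let $U$ be independent of it and uniform on $(0,1)$, and put
$$Y=\frac{\Theta}{\sin\Theta}\,e^{-\Theta\cot\Theta},\qquad F(x)=\Pr\{UY\le x\}=\mathrm E\min(1,x/Y).$$
The variable $Y$ has support $[1/e,\infty)$. Let $W$ be Lambert's function, defined for $x>0$ by $W(x)e^{W(x)}=x$. Kalugin, Jeffrey and Corless (2011, Theorem 6.2) give the formula
$$W(x)=\mathrm E\log(1+x/Y).\tag{5.1}$$
In particular $\mathrm E(1/Y)=W'(0)=1$.

It follows that $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(x)=x$ for $x\le1/e$. On $[1/e,\infty)$ the ratio $F(x)/x$ decreases strictly from one to zero.

THEOREM 5.1. *Fix $a>0$. If $s\to\infty$ and $k/s\to\kappa\in(0,1)$, then $\lambda_k(s)/s\to F^{-1}(\kappa)$. Consequently, as $k\to\infty$, the conditional law of $k\zeta_k$ given $\zeta_k>0$ converges to that of a variable $V$ with*
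$$\Pr\{V>\kappa\}=\kappa/F^{-1}(\kappa)\quad\text{for }0<\kappa<1.$$
*This law is continuous, does not depend on $a$, and has support $[1/e,1]$.*

PROOF. Let $\nu_s$ be the measure giving mass $1/s$ to each of the points $\lambda_k(s)/s$, $k<s$. For $\xi>0$, (3.1) gives
$$f_s(\xi):=\frac1s\log Q(s,\xi s/a)=\int\log(1+\xi/x)\,\nu_s(\mathrm dx).$$
Put $q=W(\xi)$. We first show that
$$f_s(\xi)\to f(\xi):=q+\xi E_1(q).\tag{5.2}$$

For $w=\xi s/a$, the function $Q(t,w)$ is positive and nondecreasing in $t$. Hence (2.4) implies
$$Q(s,\xi s/a)\int_s^{s+1}t^{a-1}e^{-qt}\,\mathrm dt\le\Gamma(a)q^{-a}e^{\xi sE_1(q)}.$$
This gives $\limsup f_s(\xi)\le f(\xi)$.

For the other direction, let $X_s$ be the sum of the points of a Poisson process on $(1,\infty)$ with intensity $\xi s\,v^{-1}e^{-qv}$. Formula (2.5) can be written
$$s^{a-1}Q(s,\xi s/a)=e^{\xi sE_1(q)}\,\mathrm E\big[e^{qX_s}(s-X_s)^{a-1}I\{X_s<s\}\big].$$
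Here $X_s$ is distributed as a fixed compound Poisson process at time $s$. It has finite variance, and its mean is $\xi se^{-q}/q=s$. By the central limit theorem, $\Pr\{s-\sqrt s\le X_s\le s-1\}$ has a positive limit. Restricting the expectation to this event gives $\liminf f_s(\xi)\ge f(\xi)$, and (5.2) is proved.

Partial integration, followed by the substitution $x=ve^v$, shows that
$$\int_0^1W(\xi/t)\,\mathrm dt=\xi\int_\xi^\infty\frac{W(x)}{x^2}\,\mathrm dx=W(\xi)+\xi\int_\xi^\infty\frac{W'(x)}x\,\mathrm dx=f(\xi).$$
By (5.1), therefore, $f(\xi)=\mathrm E\log\{1+\xi/(UY)\}$.

The functions $f_s$ are concave and $f$ is differentiable, so the derivatives converge too:
$$\int\frac{\nu_s(\mathrm dx)}{x+\xi}\to\mathrm E\frac1{UY+\xi}\quad\text{for all }\xi>0.$$
The measures $\nu_s$ have mass at most one. Any vague limit point on $[0,\infty)$ has the Stieltjes transform of $UY$, and so equals its law. Thus $\nu_s[0,x]\to F(x)$ for every $x$. Since $F$ is continuous and strictly increasing, $\lambda_k(s)/s\to F^{-1}(\kappa)$.

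Finally take $s=k/\kappa$. By Theorem 3.1,
$$\Pr\{k\zeta_k>\kappa\mid\zeta_k>0\}=\frac{a+k-1}{\lambda_k(s)}\to\frac{\kappa}{F^{-1}(\kappa)}.$$
The properties of $V$ follow from those of $F(x)/x$ noted above. ■

In particular, the constant $1/e$ in Theorem 4.1(i) cannot be improved. For $k/s\to\kappa\in(1/e,1)$, the displacement $\Delta_k(s)$ is of order $s$.

## 6. Concluding remarks

*6.1. Hard rods and a determinant.* Iteration of (2.3) shows that the coefficient of $w^k$ in $Q(s,w)$ is the integral of $b(t_1)\cdots b(t_k)$ over the points $1<t_1<\cdots<t_k<s$ with all gaps exceeding one. So $Q$ is the partition function of rods of unit length on a line, with activity $wb(t)$. It is a continuous version of the independence polynomial of a unit interval graph. Such graphs are claw-free, which is the link to Chudnovsky and Seymour (2007).

For $t_1<\cdots<t_k$, the matrix with entries $I\{t_i-t_j<1\}$ is unit triangular if all gaps are at least one. Otherwise the first short gap produces two equal rows. Hence $Q(s,\cdot)$ is also the Fredholm series of the kernel $I\{t-t'<1\}$ with respect to $b(t)\,\mathrm dt$ on $(1,s)$. Related determinants for one-dependent processes appear in Borodin, Diaconis and Fulman (2010).

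For constant activity, the zeros of the hard rod gas were studied by Hauge and Hemmer (1963), and Lambert's function gives its pressure. In our case $b(t)\sim a/t$, and this produces the factor $U$ of Section 5 and with it the frozen range. Zeros exponentially close to a lattice, with an Airy transition at the edge, also occur in the saturated regions of discrete orthogonal polynomials (Baik, Kriecherbauer, McLaughlin and Miller, 2007).

*6.2. Other sets.* The Bernoulli decomposition does not extend to all the counts $N(A)$ of Hjort and Ongaro (2003), whatever the value of $a$. Take $A=(y,y+\varepsilon]$, so that $N(A)\le1/y$. If $N(A)$ were a sum of independent indicators, at most $1/y$ of them could be nonzero. The Cauchy–Schwarz inequality would then give
$$\mathrm E[N(A)\{N(A)-1\}]\le(1-y)\{\mathrm EN(A)\}^2.$$
As $\varepsilon\to0$, however, the ratio of the left side to $\{\mathrm EN(A)\}^2$ tends to
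$$\frac{t_2(y,y)}{t_1(y)^2}=\Big\{1-\frac{y^2}{(1-y)^2}\Big\}^{a-1}=1+O(y^2).$$
This exceeds $1-y$ when $y$ is small.

*6.3. The two-parameter family.* Consider the Poisson-Dirichlet distribution with an additional discount parameter $\alpha\in(0,1)$. There $y^\alpha N_y$ converges a.s., as $y\to0$, to a positive and nondegenerate limit (Pitman, 2006, Section 3.3). A sum of independent indicators has variance at most its mean. If $N_y$ were such a sum along a sequence $y\to0$, then $N_y/\mathrm EN_y$ would tend to one in probability, and the limit would be degenerate. So Theorem 3.1 has no analogue for any $\alpha>0$.
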